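# Optimal Value Convergence under Dynamic Knowledge Injection

Claude

*Autonomous unpublished manuscript*

## Abstract

In dynamic knowledge injection, an approximation of AIXI receives and discards abstract environment models while it runs. Yang-Zhao, Ng and Hutter state a bound of order $H^3k\log N$ on the cumulative squared error of its value estimates, where $H$ is the horizon, $N$ is the number of models, and the true model changes $k\ge1$ times. We introduce an estimator called CentredHedge whose on-policy error is $O(H^2\min\{c,H\}\,k\log(eN/k))$, where $c\in[1,\infty]$ bounds the bias span of the true models. For models of bounded span, the dependence on the horizon falls from cubic to quadratic. The guarantee holds with high probability and extends to off-policy steps and misspecified models. A matching lower bound determines the minimax rate. We also show that the earlier bound is false for the weights with which it was stated.

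## 1 Introduction

AIXI (Hutter 2005) chooses actions by planning in a Bayesian mixture $\xi$ of environments. A basic justification for this design is that the value of the policy being followed, computed under $\xi$, approaches its value in the true environment $\mu$. For a fixed model class, rewards in $[0,1]$ and prior weight $w(\mu)$, Veness et al. (2011) give the rate

$$\sum_{t=1}^T\mathbb E\Big[\big(V^H_\xi(h_{<t})-V^H_\mu(h_{<t})\big)^2\Big]=O\Big(H^3\log\frac1{w(\mu)}\Big).$$

Yang-Zhao, Ng and Hutter (2024), henceforth YNH, let an operator add and remove models, each with its own state abstraction. The true model may switch to a newly added one. Their Theorems 2 and 3 bound the error of their agent, DynamicHedgeAIXI, by $2H^3\log(1/w(\mu))$ and by $4kH^3\log N$.

We determine the optimal rate for this problem. Let $D$ count the steps at which the model being evaluated is inexact or its policy is not followed. For $k\ge1$, $N\ge4k+1$ and a long enough lifetime, the minimax error is

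$$\Theta\Big(H^2\min\{c,H\}\,\Big(k\log\frac Nk+D\Big)\Big).\tag{1}$$

The span $c$ is finite and independent of $H$ for every finite time-homogeneous model with one recurrent class under its policy. For such models, (1) removes a factor of $H$. For arbitrary models it replaces $\log N$ by $\log(N/k)$, and our upper bound pays nothing for models that arrive after the last true one.

The result also corrects the earlier statement in two respects. The weights of DynamicHedgeAIXI can incur error linear in $T$, so the weights must change. Also, no estimator can avoid the term $D$ when the actions are arbitrary.

### Related Work

Exponential weights over sequences of experts go back to Herbster and Warmuth (1998) and Vovk (1999). Mourtada and Maillard (2017) adapted them to growing pools. Our prior is a variant of the run-length priors of Willems (1996) and Koolen and de Rooij (2013). The use of one learner per residue class modulo a delay is due to Weinberger and Ordentlich (2002). Korotin, V'yugin and Burnaev (2018) apply it to expert advice, and Kim and Lee (2026) use a similar device to predict returns. Combining these tools gives bounds of order $H^3$, and the uncentred mode of our estimator is such a combination. Learning only from completed returns cannot improve that order (Section 4.4).

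Quadratic horizon dependence is known for the sample complexity of one tabular MDP with a simulator, under mixing (Wang, Blanchet and Glynn 2023) or bounded span (Zurek and Chen 2024). We borrow from that work the observation that small span implies small return variance. Learning the average reward separately is the idea of reward centering (Naik et al. 2024). Our contribution is to obtain the quadratic rate, with no extra logarithm, from one trajectory of a switching environment whose candidate models have no common likelihood, and to prove it optimal.

## 2 Background and Notation

### 2.1 General Reinforcement Learning

Actions, observations and rewards range over finite sets. After history $h_{<t}$ and action $a_t$, an arbitrary environment draws $(o_t,r_t)\sim\mu(\cdot\mid h_{<t},a_t)$. We write $\mathbb E_t$ for expectation given $h_{<t}$. Rewards lie in $[0,1]$; for the range $[0,r_{\max}]$, multiply all error bounds by $r_{\max}^2$.

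The return is $G_t=r_t+\dots+r_{t+H-1}$. YNH sum $H+1$ rewards, so their horizon is ours minus one. Logarithms are natural unless a base is shown.

### 2.2 Abstract Environment Models

A *specialist* $i$ consists of a state abstraction $\phi_i$, kernels $\rho_{t,i}(s',r\mid s,a)$ for $t\ge1$, and a policy $\pi_i$ from states to actions. Its state is $s^i_{t-1}=\phi_i(h_{<t})$. State spaces are finite but may depend on $t$, so a model that learns online can keep its counts in its state.

Let $V^l_{t,i}$ be the expected sum of $l$ rewards from time $t$ and state $s^i_{t-1}$, computed with the kernels and policy of specialist $i$. This number is defined whether or not the specialist is in use.

**Definition 1 (Span).** Specialist $i$ has *span at most $c$* if there are a *gain* $g_i\in[0,1]$ and functions $b_{t,i}$ with values in $[-c/2,c/2]$ such that, for all $t$ and $s$,

$$g_i+b_{t,i}(s)=\sum_{s',r}\rho_{t,i}(s',r\mid s,\pi_i(s))\,\big(r+b_{t+1,i}(s')\big).\tag{2}$$

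The value $c=\infty$ imposes no condition.

This is the Poisson equation. It has a solution for every finite time-homogeneous chain with one recurrent class (Puterman 1994, Chapter 8). Iterating (2), and noting that $V^l_{t,i}$ and $lg_i$ lie in $[0,l]$, gives

$$|V^l_{t,i}-lg_i|\le\min\{c,l\}.\tag{3}$$

## 3 Dynamic Knowledge Injection

### 3.1 The Setting

At time $t$ the agent holds a finite nonempty pool $M_t$ of specialists. A specialist that leaves does not return. Specialists are numbered $1,2,\dots$ in order of arrival, and $N_t$ have arrived by time $t$. Those with $N_{t-1}<j\le N_t$ are *fresh* at time $t$. We put $N_0=0$ and $M_0=\{0\}$, where $0$ is a dummy.

A *comparator* is a sequence $i_t\in M_t$, unknown to the agent. The agent must estimate $V_t:=V^H_{t,i_t}$, the quantity that YNH write as $V^H_{\mu_t}(h_{<t},\pi_{\mu_t})$. The pool $M_t$, the action $a_t$ and the index $i_t$ may be arbitrary functions of $h_{<t}$. Randomised choices are covered by conditioning on their random seed.

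**Definition 2 (Clean step).** Step $t$ is *clean* if $a_t=\pi_{i_t}(s^{i_t}_{t-1})$ and the true law of $(s^{i_t}_t,r_t)$ given $h_{<t}$ is $\rho_{t,i_t}(\cdot\mid s^{i_t}_{t-1},a_t)$.

Whether step $t$ is clean is determined by $h_{<t}$. We measure performance on an interval $[t_0,T]$, so that a good model may arrive late. For estimates $\hat V_t$, put

$$\mathcal E=\sum_{t=t_0}^T(\hat V_t-V_t)^2 .$$

Let $D$ be the number of unclean steps in $[t_0,T]$. Let $k$ be the number of *switches*, that is, times $t\in(t_0,T]$ with $i_t\ne i_{t-1}$. The comparator is *admissible* if $i_t$ is fresh at $t=t_0$ and at every switch. An admissible environment sequence in the sense of YNH, run under its own policies, is the case $t_0=1$, $D=0$.

### 3.2 Why New Weights Are Needed

DynamicHedgeAIXI averages the values $V^H_{t,i}$ with exponential weights for the losses $-\log\rho_{t,i}(r_t\mid s^i_{t-1},a_t,s^i_t)$. These losses ignore the state transitions.

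**Proposition 1.** *There is an instance with one action and two specialists, one of which is the environment, on which DynamicHedgeAIXI has cumulative squared error $TH^2/36$.*

*Proof.* In both specialists the state is the last observation and $r_t=o_t\in\{0,1\}$. Observations are independent, with mean $1/3$ in one specialist and $2/3$ in the other. Both losses are always zero, so the weights stay equal. The estimate is $H/2$, while the true value is $H/3$ or $2H/3$. ∎

On this instance the bounds in Theorems 2 and 3 of YNH do not grow with $T$, so both fail. A switch to a third specialist at time $T$ refutes the bound $4kH^3\log N$ for $k=1$ as well. The chain-rule step in their proof would need weights updated by the likelihood of the whole percept, which abstract models do not in general supply.

### 3.3 Incorporating New Models

A *switching prior* is a family of numbers $P_t(i,j)\ge0$, for $i\in M_{t-1}$ and $j\in M_t$, chosen at time $t$. We set $P_t(i,i)=0$ if $i\notin M_t$. Each $j\in M_t$ must have $P_t(i,j)>0$ for some $i$, and for every $i\in M_{t-1}$ we require

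$$P_t(i,i)+2\sum_{j\ne i}P_t(i,j)\le1.\tag{4}$$

Given losses $\ell_{t,j}$, with $\ell_{0,0}=0$, define weights by

$$u_0(0)=1,\qquad u_t(j)=\sum_{i\in M_{t-1}}u_{t-1}(i)\,e^{-\ell_{t-1,i}}\,P_t(i,j).\tag{5}$$

A hat denotes normalisation to sum one. The prior weight of the comparator is

$$w=\Big(\min_{i\in M_{t_0-1}}P_{t_0}(i,i_{t_0})\Big)\prod_{t=t_0+1}^TP_t(i_{t-1},i_t).$$

Our default is the *gap prior*. Let $S(n)=\frac12+\frac1{n+2}$ and $q(n)=S(n-1)-S(n)=\frac1{(n+1)(n+2)}$. Set

$$P_t(i,i)=\frac{S(N_t-i)}{S(N_{t-1}-i)}\quad(i\in M_{t-1}\cap M_t),\qquad P_t(i,j)=\frac{q(j-i)}{2S(N_{t-1}-i)}\quad(j\text{ fresh}),$$

with all other entries zero. Condition (4) follows by telescoping.

## 4 The CentredHedge Estimator

CentredHedge estimates the gain from single rewards, which arrive at once. It uses completed returns, which arrive $H$ steps late, only for the remainder of the value. Each specialist $j$ is assigned a number $g_j\in[0,1]$ on arrival: its gain if it has span at most $c$, and any value otherwise.

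> **Algorithm 1: CentredHedge**
>
> **Require:** a switching prior and a parameter $c\in[1,H]$. Set $\eta=1/(48Hc)$.
>
> For $t=1,2,\dots$:
>
> 1. Compute $\hat u_t$ from (5) with losses $\ell_{n,j}=(g_j-r_n)^2/(16c)$.
> 2. Set $\hat g_t=\sum_j\hat u_t(j)g_j$ and $y_t=H\hat g_t$.
> 3. For $j\in M_t$, let $\beta_{t,j}$ be $V^H_{t,j}-Hg_j$ clipped to $[-c,c]$.
> 4. Compute $\hat v_t$ from (5) with losses $\ell_{n,j}=\eta\,(y_n+\beta_{n,j}-G_n)^2$ for $n\equiv t\pmod H$, and $\ell_{n,j}=0$ for other $n$.
> 5. Output $\hat V_t=y_t+\sum_j\hat v_t(j)\beta_{t,j}$.
>
> **Uncentred mode:** omit lines 1–3 and use $y_t=0$, $\beta_{t,j}=V^H_{t,j}$ and $\eta=1/H^2$.

### 4.1 Properties

Line 4 uses only returns $G_n$ with $n\le t-H$, which are known at time $t$. The algorithm does not need $T$, $N$, $k$ or $D$, and it can accompany any rule for choosing actions. If pools have size at most $m$, storing one weight vector per residue class gives a cost of $O(Hm^2)$ operations per step, apart from computing the specialists' values and gains.

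### 4.2 Value Convergence

Fix $t_0\le T$ and a history $h_{<t_0}$. Expectations are over its continuation, and $w$, $k$ and $D$ may be random. Put

$$\Lambda=\log\frac2w+2k+2D.$$

**Theorem 1.** *In centred mode, suppose that every specialist used by the comparator has span at most $c$, and let $K=620H^2c$. In uncentred mode, make no assumption and let $K=2H^3$. Then, for every environment, action rule, sequence of pools and comparator,*

$$\mathbb E\exp\big(\mathcal E/K-\Lambda\big)\le1.\tag{6}$$

*Hence $\mathbb E\mathcal E\le K\,\mathbb E\Lambda$, and for each $\delta\in(0,1)$ we have $\mathcal E\le K(\Lambda+\log\frac1\delta)$ with probability at least $1-\delta$.*

Nothing is assumed about the other specialists or about the quality of the pool before $t_0$. The next result makes $\Lambda$ explicit.

**Theorem 2.** *Use the gap prior. If an admissible comparator uses specialists $j_0<\dots<j_k$, and $j_{-1}=0$, then*

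$$\Lambda\le2\sum_{l=0}^k\log\big(10(j_l-j_{l-1})\big)+2D\le2(k+1)\log\frac{10j_k}{k+1}+2D.$$

*In particular, under the conditions of Theorem 1,*

$$\mathbb E\mathcal E\le2K\,\mathbb E\Big[(k+1)\log\frac{10j_k}{k+1}+D\Big].$$

Here $j_k\le N_T$. If $j_k$ and $D$ are bounded as $T\to\infty$, the total expected error is finite. Thus $\hat V_t-V_t\to0$ almost surely, even if models are injected forever.

Comparators that are not admissible can be handled by the Fixed Share prior, $P_t(i,i)=t/(t+1)$ and $P_t(i,j)=1/(2(t+1)|M_t|)$ for $j\ne i$. With pools of size at most $m$, it gives $w\ge(T+1)^{-1}(2m(T+1))^{-(k+1)}$.

A model that is slightly wrong at every step makes $D$ large. In that case the cost can be measured by relative entropy. If $a_t\ne\pi_{i_t}(s^{i_t}_{t-1})$, put $\Delta_t=2$. Otherwise put

$$\Delta_t=\min\Big\{2,\ \mathrm{KL}\Big(\text{law of }(s^{i_t}_t,r_t)\text{ given }h_{<t}\ \Big\|\ \rho_{t,i_t}(\cdot\mid s^{i_t}_{t-1},a_t)\Big)\Big\}.$$

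**Theorem 3.** *Under the conditions of Theorem 1,*

$$\mathbb E\mathcal E\le K\,\mathbb E\Big[\log\frac2w+2k+\sum_{t=t_0}^T\Delta_t\Big].$$

The following lower bounds apply to every estimator that sees the history and the full description of every specialist injected so far.

**Theorem 4.** *Let $c\le H$, $k$, $B$ and $D$ be positive integers, and let $t_0=1$. For every estimator there are instances of the following two kinds. Both have pools of size two, time-homogeneous specialists of span at most $c$, and an admissible comparator.*

*(a) There are $1+k2^{B+1}$ specialists, at most $k$ switches and no unclean steps, and $\mathbb E\mathcal E\ge H^2c\,kB/108$.*

*(b) There are two specialists, one of which is the environment, no switches and $D$ off-policy steps, and $\mathbb E\mathcal E\ge H^2c\,D/108$.*

To obtain (1), consider all instances with span at most $c$, at most $N\ge4k+1$ specialists, at most $k$ admissible switches and at most $D$ unclean steps. Theorem 2 gives the upper bound, using uncentred mode when $c>H$. For the lower bound, apply Theorem 4 with span $\lfloor\min\{c,H\}\rfloor$ and $B=\lfloor\log_2((N-1)/k)\rfloor-1$, and take the larger of its two bounds. Both instances extend to any longer lifetime by clean steps.

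### 4.3 Proof Sketch

Full proofs are in the Appendix. Write the value as $Hg$ plus a remainder of size at most $c$.

A single reward is a biased observation of $g$, because it depends on the current state. We cancel this bias by multiplying the weight of specialist $j$, in the analysis only, by $1+(g_j-g)b/(8c)$, where $b$ is the comparator's solution of (2). This is a form of the perturbed test function method (Kushner and Yin 2003). The factor 2 in (4) pays for the change in this correction when weight moves between specialists. The cumulative squared error of $\hat g_t$ is then $O(c\Lambda)$, which contributes $O(H^2c\Lambda)$ to the value error.

A return has variance $O(Hc)$, and the forecasts in line 4 lie within $2c$ of each other. Each of the $H$ delayed learners can therefore use a learning rate of order $1/(Hc)$. Together they contribute $O(H^2c\Lambda)$ plus a constant multiple of the first error. Both parts use exponential moments of excess losses, in the manner of Zhang (2006).

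### 4.4 CentredHedge in Practice

*Immediate feedback is necessary.* Suppose one specialist always predicts reward $0$, another always predicts $1$, and one of them is correct. Both have span zero. An estimator that sees rewards only through completed returns learns nothing for $H$ steps. Its error is therefore at least $H^3/4$ in one of the two cases.

*The parameter $c$ cannot be tuned away.* Let the rewards form $B$ alternating runs of $H$ ones and $H$ zeros. Specialist 1 predicts this sequence and has span at most $H/2$. At the start of each run, inject a specialist of span zero that predicts that run's reward forever. Staying with specialist 1 and switching at every run are both admissible comparators with $D=0$.

Their values differ by $u$ at offset $u\in\{0,\dots,H-1\}$ in a run. The two errors of any estimator thus sum to at least $\frac B2\sum_{u<H}u^2$, which has order $BH^3$. The bounds of Theorem 2, with $c=H$ for the first comparator and $c=1$ for the second, sum to $O(H^3+BH^2)$. For large $B$ and $H$, no estimator meets both.

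## 5 Discussion and Conclusion

We have determined the minimax rate of value convergence under dynamic knowledge injection, jointly in the horizon, the span, the number of models, the number of switches and the number of unclean steps. Cubic dependence on the horizon is needed only when the span is of order $H$ or larger.

The guarantee concerns value estimation and does not show that the agent's actions are optimal. The constant 620 is not optimised. Specialists that keep learning, such as the $\Phi$-BCTW models of YNH, need not have small span, in which case only the uncentred bound applies. Extending the quadratic rate to slowly drifting gains is a natural next step.

## Appendix: Theoretical Results

### A.1 Proof of Theorem 1

We first record properties of the weights and the returns, and then bound the error. We use $e^z\le1+z+z^2$ for $|z|\le1$, and we interpret $e^{-\Lambda}$ as zero when $w=0$.

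#### Part 1: Properties

**Relative weights.** For any losses in (5) and $t\in[t_0,T]$, define

$$\tilde u_t(j)=\frac{u_t(j)\exp\big(\sum_{n=t_0}^{t-1}\ell_{n,i_n}\big)}{\sum_{i\in M_{t_0-1}}u_{t_0-1}(i)e^{-\ell_{t_0-1,i}}}.$$

These weights are proportional to $u_t$. By (4) and (5),

$$\sum_j\tilde u_{t_0}(j)\le1,\qquad \tilde u_{t+1}(j)=\sum_i\tilde u_t(i)\,e^{\ell_{t,i_t}-\ell_{t,i}}P_{t+1}(i,j),\qquad \tilde u_t(i_t)\ge w.\tag{7}$$

For the last inequality, note that $\tilde u_{t_0}(i_{t_0})\ge\min_iP_{t_0}(i,i_{t_0})$. Then keep only the term $i=i_t$ in the recursion, and use that every factor of $w$ is at most one.

**Stopped returns.** Let $[t,t+H-1]\subseteq[t_0,T]$ and $i=i_t$. Let $\sigma$ be the first time $n$ in this window at which the step is unclean or $i_n\ne i$. If there is none, let $\sigma=t+H$. Define

$$\tilde G_t=\sum_{n=t}^{\sigma-1}r_n+V^{t+H-\sigma}_{\sigma,i},\qquad \chi_t=\mathbf 1\{\sigma<t+H\}.$$

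Then $\tilde G_t\in[0,H]$ and $|G_t-\tilde G_t|\le H\chi_t$.

**Lemma 1.** *We have $\mathbb E_t\tilde G_t=V_t$. If $i$ has span at most $c$, with $c\ge1$, then $\mathbb E_t(\tilde G_t-V_t)^2\le3Hc$.*

*Proof.* The event $\{n<\sigma\}$ is determined by $h_{<n}$. On it, step $n$ is clean for specialist $i$, so

$$V^{t+H-n}_{n,i}=\mathbb E_n\big[r_n+V^{t+H-n-1}_{n+1,i}\big].$$

Optional stopping gives the first claim.

For the second, put $x_n=r_n-g_i$, $A_n=x_t+\dots+x_{n-1}$ and $C_n=V^{t+H-n}_{n,i}-(t+H-n)g_i$. The process $U_n=A_n^2+2A_nC_n$ has $U_t=0$ and

$$U_{n+1}-U_n=2A_n(x_n+C_{n+1}-C_n)+x_n^2+2x_nC_{n+1}.$$

On $\{n<\sigma\}$ the first term has conditional mean zero. By (3), the other two sum to at most $1+2c\le3c$. Hence $\mathbb E_tU_\sigma\le3c\,\mathbb E_t[\sigma-t]$. Also $C_\sigma^2\le c(t+H-\sigma)$ by (3). Therefore

$$\mathbb E_t(\tilde G_t-V_t)^2\le\mathbb E_t(\tilde G_t-Hg_i)^2=\mathbb E_t[U_\sigma+C_\sigma^2]\le3Hc.\qquad∎$$

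#### Part 2: Bounding the error

**Lemma 2 (Gain).** *In centred mode, let $Y=\frac1c\sum_{t=t_0}^T(\hat g_t-g_{i_t})^2$. Then $\mathbb E\exp(Y/32-\Lambda)\le1$.*

*Proof.* Use the losses of line 1 and let $\alpha=1/(16c)$. At time $t$, abbreviate

$$g=g_{i_t},\quad x=r_t-g,\quad b=b_{t,i_t}(s^{i_t}_{t-1}),\quad b'=b_{t+1,i_t}(s^{i_t}_t),\quad d_j=g_j-g,\quad\lambda_j=2\alpha d_j.$$

Then $\ell_{t,i_t}-\ell_{t,j}=\lambda_jx-\alpha d_j^2$. The numbers $\psi_t(j)=1+\lambda_jb$ and $\psi'_t(j)=1+\lambda_jb'$ lie in $[\frac{15}{16},\frac{17}{16}]$. Define potentials before and after the reward:

$$\Phi_t=\sum_j\tilde u_t(j)\psi_t(j),\qquad\Phi'_t=\sum_j\tilde u_t(j)\,e^{\ell_{t,i_t}-\ell_{t,j}}\psi'_t(j).$$

Let $\kappa_t=(\hat g_t-g)^2/(32c)$.

*Clean steps.* By (2), $\mathbb E_t[x+b']=b$. Since $|x|\le1$, $|b'|\le c/2$ and $c\ge1$,

$$\begin{aligned}
\mathbb E_t\big[e^{\lambda_jx}\psi'_t(j)\big]&\le\mathbb E_t\big[(1+\lambda_jx+\lambda_j^2)(1+\lambda_jb')\big]\\
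&\le\psi_t(j)+\lambda_j^2\Big(\frac c2+\frac{17}{16}\Big)\\
&\le\psi_t(j)+\frac{25}{64}\alpha d_j^2\ \le\ \psi_t(j)\exp\Big(\frac5{12}\alpha d_j^2\Big).
\end{aligned}$$

The third inequality uses $c\lambda_j^2=\alpha d_j^2/4$. For $0\le z\le\frac1{16}$, the bound $e^{-v}\le1-v+v^2/2$ gives $e^{-7z/12}\le1-\frac{17}{30}z$. Multiplying the display by $\tilde u_t(j)e^{-\alpha d_j^2}$ and summing over $j$, we get

$$\mathbb E_t\Phi'_t\le\Phi_t-\frac{17}{30}\alpha\sum_j\tilde u_t(j)\psi_t(j)d_j^2.$$

Now $\tilde u_t(j)\psi_t(j)\ge\frac{15}{17}\hat u_t(j)\Phi_t$, and $\sum_j\hat u_t(j)d_j^2\ge(\hat g_t-g)^2$ by Jensen's inequality. Thus

$$\mathbb E_t\Phi'_t\le\Phi_t(1-\kappa_t)\le\Phi_te^{-\kappa_t}.$$

*Unclean steps.* Losses lie in $[0,\alpha]$ and $\kappa_t\le\frac1{32}$. Hence $\Phi'_t\le\frac{17}{15}e^\alpha\Phi_t\le\Phi_te^{2-\kappa_t}$.

*Moving from $t$ to $t+1$.* For all $i$ and $j$ we have $\psi_{t+1}(j)\le2\psi'_t(i)$. If $i_{t+1}=i_t$, we also have $\psi_{t+1}(i)=\psi'_t(i)$ for $i\in M_t\cap M_{t+1}$. In that case (4) gives

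$$\sum_jP_{t+1}(i,j)\psi_{t+1}(j)\le\psi'_t(i),$$

and so $\Phi_{t+1}\le\Phi'_t$ by (7). At a switch, the first bound alone gives $\Phi_{t+1}\le2\Phi'_t\le e^2\Phi'_t$.

Let $k_t$ and $D_t$ count the switches and unclean steps from $t_0$ up to and including $t$. These counts and $\kappa_t$ are determined by $h_{<t}$. The three cases show that

$$\Phi'_t\exp\Big(\sum_{n=t_0}^t\kappa_n-2k_t-2D_t\Big)$$

is a supermartingale whose expectation is at most $\Phi_{t_0}\le\frac{17}{16}$. By (7), $\Phi'_T\ge\frac{15}{16}w$. Therefore $\mathbb E[w\,e^{Y/32-2k-2D}]\le\frac{17}{15}\le2$, which is the claim. ∎

In either mode, write $\hat V_t-V_t=\bar d_t-\epsilon_t$, where

$$\bar d_t=\sum_j\hat v_t(j)(\beta_{t,j}-\beta_{t,i_t}),\qquad\epsilon_t=V_t-y_t-\beta_{t,i_t}.$$

In centred mode, (3) shows that clipping does not affect the comparator, so $\epsilon_t=H(g_{i_t}-\hat g_t)$. In uncentred mode, $\epsilon_t=0$. Define

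$$\gamma_t=\frac{\bar d_t^2}{128Hc}-\frac{\epsilon_t^2}{18Hc}\quad\text{(centred)},\qquad\gamma_t=\frac{\bar d_t^2}{2H^2}\quad\text{(uncentred)}.$$

We have $|\bar d_t|\le2c$ in the first mode and $|\bar d_t|\le H$ in the second. In both, $\gamma_t\le\frac12<\log2$.

**Lemma 3 (Remainder).** *In either mode, $\mathbb E\exp\big(\frac1H\sum_{t=t_0}^T\gamma_t-\Lambda\big)\le1$.*

*Proof.* Fix a residue class modulo $H$, and let $I$ be its intersection with $[t_0,T]$. We show that

$$\mathbb E\exp\Big(\sum_{t\in I}\gamma_t-\Lambda\Big)\le1.\tag{8}$$

Averaging (8) over the $H$ classes and using convexity of the exponential then proves the lemma. If $I$ is empty, (8) holds because $\Lambda\ge0$.

Let $\tilde v$ be the relative weights for the losses of this class, and let $\Psi_t=\sum_j\tilde v_t(j)$. For $t\in I$, the vector $\tilde v_t$ involves only returns $G_n$ with $n\le t-H$, so it is determined by $h_{<t}$. Losses vanish outside the class, and the rows of each $P_n$ sum to at most one. By (7), it follows that $\Psi_{\min I}\le1$ and that, whenever $t,t+H\in I$,

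$$\Psi_{t+H}\le\Psi_t\sum_j\hat v_t(j)\,e^{\ell_{t,i_t}-\ell_{t,j}}.\tag{9}$$

Fix such a $t$. Put $d_j=\beta_{t,j}-\beta_{t,i_t}$ and $\zeta=\tilde G_t-V_t$. Expanding the squares gives

$$\ell_{t,i_t}-\ell_{t,j}=-\eta d_j^2+2\eta d_j\epsilon_t+2\eta d_j\zeta+2\eta d_j(G_t-\tilde G_t).$$

In both modes $\eta|d_j|H\le1$, so the last term is at most $2\chi_t$.

*Centred mode.* Here $|d_j|\le2c$ and $|2\eta d_j\zeta|\le\frac1{12}$. By Lemma 1,

$$\mathbb E_te^{2\eta d_j\zeta}\le1+12\eta^2d_j^2Hc\le e^{\eta d_j^2/4}.$$

Using $2d_j\epsilon_t\le\frac38d_j^2+\frac83\epsilon_t^2$, we obtain

$$\mathbb E_te^{\ell_{t,i_t}-\ell_{t,j}-2\chi_t}\le\exp\Big(-\frac{d_j^2}{128Hc}+\frac{\epsilon_t^2}{18Hc}\Big).$$

*Uncentred mode.* Here $|d_j|\le H$. Given $h_{<t}$, the variable $\zeta$ has mean zero and lies in an interval of length $H$. Hoeffding's lemma gives $\mathbb E_te^{\lambda\zeta}\le e^{\lambda^2H^2/8}$ for all real $\lambda$. With $\lambda=2\eta d_j$, this yields

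$$\mathbb E_te^{\ell_{t,i_t}-\ell_{t,j}-2\chi_t}\le\exp\Big(-\frac{d_j^2}{2H^2}\Big).$$

The function $d\mapsto e^{-d^2/L}$ is concave on $\{d^2\le L/2\}$. This interval contains every $d_j$ in both modes, since $4c^2\le64Hc$ in the first and $d_j^2\le H^2$ in the second. Jensen's inequality and (9) now give

$$\mathbb E_t\big[\Psi_{t+H}e^{-2\chi_t}\big]\le\Psi_te^{-\gamma_t}.$$

Let $t^*=\max I$. Iterating along $I$,

$$\mathbb E\Big[\Psi_{t^*}\exp\Big(\sum_{t\in I,\,t<t^*}(\gamma_t-2\chi_t)\Big)\Big]\le1.$$

The windows in this sum are disjoint, and each one with $\chi_t=1$ contains a switch or an unclean step. Hence $\sum\chi_t\le k+D$. Together with $\Psi_{t^*}\ge w$ and $\gamma_{t^*}\le\log2$, this proves (8). ∎

**Completing the proof.** In uncentred mode, Lemma 3 is (6) with $K=2H^3$.

In centred mode, let $X=\sum_t\bar d_t^2/(H^2c)$, and note that $Y=\sum_t\epsilon_t^2/(H^2c)$. Lemma 3 states that $\mathbb E\exp(X/128-Y/18-\Lambda)\le1$. We have

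$$\frac14\Big(\frac X{128}-\frac Y{18}\Big)+\frac34\cdot\frac Y{32}=\frac X{512}+\frac{11Y}{1152}\ge\frac X{512}+\frac Y{105}\ge\frac{\mathcal E}{617H^2c}.$$

The last step is the Cauchy–Schwarz inequality $(\bar d_t-\epsilon_t)^2\le(512+105)\big(\bar d_t^2/512+\epsilon_t^2/105\big)$. By convexity,

$$\mathbb Ee^{\mathcal E/K-\Lambda}\le\tfrac14\,\mathbb Ee^{X/128-Y/18-\Lambda}+\tfrac34\,\mathbb Ee^{Y/32-\Lambda}\le1.$$

This proves (6). The expectation bound follows from Jensen's inequality and the tail bound from Markov's inequality. ∎

### A.2 Proof of Theorem 2

Put $n_l=j_l-j_{l-1}\ge1$. Since $q$ is decreasing and $S\le1$, the first factor of $w$ is at least $q(n_0)/2$.

Suppose the comparator adopts $j_l$ at time $\tau$ and switches to $j_{l+1}$ at time $t$. The factors of $w$ for times $\tau+1,\dots,t$ multiply to

$$\frac{S(N_{t-1}-j_l)}{S(N_\tau-j_l)}\cdot\frac{q(n_{l+1})}{2S(N_{t-1}-j_l)}\ge\frac{q(n_{l+1})}2.$$

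The factors after $j_k$ is adopted telescope to at least $\frac12$, because $\frac12\le S\le1$. Since $q(n)\ge1/(6n^2)$, we get $w\ge\frac12\prod_{l=0}^k(12n_l^2)^{-1}$. Using $\log4\le2$ and $\log12+2\le2\log10$,

$$\log\frac2w+2k\le\sum_{l=0}^k\big(2\log n_l+\log12+2\big)\le2\sum_{l=0}^k\log(10n_l).$$

The second bound on $\Lambda$ follows from concavity of the logarithm and $\sum_ln_l=j_k$. Theorem 1 gives the final claim. ∎

### A.3 Proof of Theorem 3

Define an auxiliary environment $\mu'$. At histories with $\Delta_t=2$, it agrees with $\mu$. At histories with $\Delta_t<2$, it first draws $(s',r)$ from the comparator's kernel, and then draws the observation from $\mu$ conditioned on $(s^{i_t}_t,r_t)=(s',r)$.

If that pair has probability zero under $\mu$, then $\mu'$ emits reward $r$ and a new observation symbol, on which $\phi_{i_t}$ is defined to equal $s'$. After such a symbol, keep the pool and comparator fixed, and extend the abstractions, actions, prior and environment in any permitted way. Only finitely many new symbols are needed up to time $T$. The specialists' kernels and spans are unchanged, so Theorem 1 applies to $\mu'$.

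Let $D'$ count the unclean steps under $\mu'$, and let $\mathbb P$ and $\mathbb P'$ be the laws of the history under $\mu$ and $\mu'$. On every history possible under $\mu$, a step with $\Delta_t<2$ is clean under $\mu'$. This fact and the chain rule give

$$2D'\le\sum_t\Delta_t\mathbf 1\{\Delta_t=2\},\qquad\mathrm{KL}(\mathbb P\|\mathbb P')=\mathbb E_{\mathbb P}\sum_t\Delta_t\mathbf 1\{\Delta_t<2\}.$$

We may assume $w>0$ almost surely under $\mathbb P$, as otherwise the claim is trivial. Let $F=\mathcal E/K-\log(2/w)-2k-2D'$. The Donsker–Varadhan inequality states that

$$\mathbb E_{\mathbb P}F\le\mathrm{KL}(\mathbb P\|\mathbb P')+\log\mathbb E_{\mathbb P'}e^F.$$

The last term is at most zero by (6). Rearranging proves the theorem. ∎

### A.4 Proof of Theorem 4

We bound the average error over a finite family of instances by two-point comparisons. It is therefore enough to treat deterministic estimators.

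**The specialists.** Divide time into blocks of $c$ steps. A specialist of type $\theta\in\{\frac13,\frac23\}$ draws a Bernoulli($\theta$) reward at the first step of each block and repeats it for the rest of the block. Its state is the position in the block and the last reward $z$ (initially $0$). Observations are constant.

Let $R_t$ be the number of rewards from time $t$ onward that are already determined. Over a block, $R_t$ takes the values $0,c-1,c-2,\dots,1$. The function $b=R_t(z-\theta)$ solves (2) with gain $\theta$. Its values lie in an interval of length $c-1$, so after a shift the span is at most $c$.

The value is $R_tz+(H-R_t)\theta$. The values of the two types therefore differ by $\delta_t=(H-R_t)/3$. Since $c\le H$,

$$\sum_{t\in\text{block}}\delta_t^2=\frac19\sum_{R=0}^{c-1}(H-R)^2\ge\frac19\int_0^cH^2(1-x/c)^2\,dx=\frac{H^2c}{27}.\tag{10}$$

For any estimate, the squared errors against the two types sum to at least $\delta_t^2/2$.

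**Part (a).** Use one action. There are $k$ epochs, each with $2^{B+1}$ rounds, and each round has $B$ blocks. The first incumbent is specialist 1, of type $\frac13$. At the start of every round, inject a specialist whose type differs from the incumbent's. The pool consists of these two.

For each epoch $e$, choose a round $J_e$ uniformly and independently. At the start of that round, the environment and the comparator move to the fresh specialist. In every other round they stay with the incumbent. At the end of each round, the comparator becomes the incumbent and the other specialist is removed. Every such instance has the properties listed in (a).

Condition on $J_1,\dots,J_{e-1}$. Fix a round $j\le2^B$ of epoch $e$ and a time $t$ in it. Under $J_e=j$ and under $J_e>j$, the pools up to time $t$ are identical, and the history before this round has the same law. The round contains at most $B$ coin flips, and the probabilities of each outcome under the two types differ by a factor of two. Hence, for every history,

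$$\Pr(J_e>j,\ h_{<t})\ge(2^{B+1}-j)\,2^{-B}\Pr(J_e=j,\ h_{<t})\ge\Pr(J_e=j,\ h_{<t}).$$

On a given history the estimate is the same under both events, while the targets differ by $\delta_t$. The expected squared error at time $t$ is therefore at least $\Pr(J_e=j)\,\delta_t^2/2=2^{-(B+2)}\delta_t^2$. Summing over $k$ epochs, $2^B$ rounds and $B$ blocks, and using (10), the average of $\mathbb E\mathcal E$ is at least

$$k\cdot2^B\cdot B\cdot2^{-(B+2)}\cdot\frac{H^2c}{27}=\frac{H^2c\,kB}{108}.$$

Some choice of $J_1,\dots,J_k$ attains at least this average.

**Part (b).** Add a second action which, in both types, replaces the coin at the start of a block by a fair coin. Elsewhere it has no effect. The specialists' policies always choose the first action, so their values and spans are unchanged.

The pool holds one specialist of each type, and a uniformly chosen one is the environment and the comparator. For $D$ blocks, the agent takes the second action at the first step of each block and the first action elsewhere. Exactly $D$ steps are off-policy, and the history has the same law under both types. The average squared error at time $t$ is thus at least $\delta_t^2/4$. By (10), one of the two instances has $\mathbb E\mathcal E\ge H^2c\,D/108$. ∎
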